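\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sov}{\operatorname{sov}}
\newcommand{\Add}{\operatorname{Add}}
\newcommand{\Mult}{\operatorname{Mult}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\cent}{\operatorname{Centralizer}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\oM}{\overline{M}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[The Limits of Separation of Variables]{The Limits of Separation of Variables for Fourier Transforms on Weyl Groups and General Linear Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The separation of variables approach of Maslen, Rockmore and Wolff turns a subgroup chain, a factorization of coset representatives and an ordering of the factors into a fast Fourier transform, whose cost is a count of quiver morphisms into a Bratteli diagram. We bound this count from below over all such choices, with factors taken anywhere in the group algebra. For the Weyl groups $S_n$, $B_n$ and $D_n$ the least count is $\Theta(n^2)$ per group element, so the known orders of growth are optimal for the approach. For $GL_n(q)$ with $n$ large it is $q^{n-1}$ per element, up to a factor polynomial in $n$ and independent of $q$. Here the upper bound comes from a new factorization, which lowers their bound of order $(4q)^n$ to $O(q^{n-1}\log^6 n)$. The lower bounds apply to this approach and not to arbitrary straight-line programs.
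\end{abstract}

\maketitle

\section{Introduction}\label{intro}

The Fourier transform of a function $f$ on a finite group $G$ is the list of matrices $\sum_{g}f(g)\rho(g)$, one for each irreducible representation $\rho$. Let $C(G)$ be the number of arithmetic operations needed to compute it in the best choice of bases. For cyclic groups, Cooley and Tukey \cite{CT} assemble the transform from transforms on a subgroup. Clausen \cite{Cl} and Diaconis and Rockmore \cite{DR} did the same for nonabelian groups. Maslen and Rockmore \cite{MR} gained further savings by factoring the coset representatives, a method they called \emph{separation of variables} (SOV), and Maslen \cite{Ma} refined it to prove $C(S_n)=O(n^2|S_n|)$.

Maslen, Rockmore and Wolff \cite{MRW} gave the method a general form, in which the cost of an algorithm is a sum of dimensions of configuration spaces. Their main bounds are
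\[
\frac{C(B_n)}{|B_n|}\le n(2n-1),\qquad \frac{C(D_n)}{|D_n|}\le \frac{n(13n-11)}2,\qquad \frac{C(GL_n(q))}{|GL_n(q)|}\le \frac{4^nq^{n+1}-q}{4q-1}.
\]
They point out \cite[Section 7]{MRW} that the savings depend on the factorization, and that other subgroups might do better.

In this paper we determine how much better. Let $\sov(G)$ be the least number of operations per group element used by an SOV algorithm (Definition \ref{cost}). The minimum is over all subgroup chains, all coset representatives, all factorizations of any length into elements of the group algebra, and all orders in which the factors can be absorbed one at a time. As in \cite{MRW}, the count exploits the zeros and repetitions that Schur's lemma forces in the matrix of a factor, but not the values of the other entries. Multiplication by the identity is free.

\begin{theorem}\label{weyl}
For $G=S_n$, $B_n$ or $D_n$ we have $\sov(G)=\Theta(n^2)$.
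\end{theorem}

\begin{theorem}\label{gl}
There are absolute constants $n_0$ and $C$ such that, for all $n\ge n_0$ and all prime powers $q$,
\[
\frac{q^{n-1}}{32n^3}\le \sov(GL_n(q))\le C\,q^{n-1}\log^6 n .
\]
The upper bound holds for all $n\ge2$.
\end{theorem}

\begin{theorem}\label{sl2}
There is a constant $c>0$ such that $\sov(SL_2(p))\ge cp$ for all primes $p$.
\end{theorem}

Thus for the Weyl groups the approach can improve only the constants. For $GL_n(q)$ with $n$ large it can remove the factor $4^n$ and one factor $q$, and beyond that at most a polynomial in $n$.

The lower bounds are not bounds on $C(G)$. Algorithms based on fast matrix multiplication \cite{Um} are outside the approach. So is Cheng's recent algorithm \cite{Ch} for $SL_2(p)$, which uses $O(\log p)$ operations per element. Theorem \ref{sl2} shows that no SOV algorithm could have improved the exponent $4/3$ that Lafferty and Rockmore \cite{LR} obtained for this group.

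Earlier lower bounds for Fourier transforms also restrict the algorithm. Morgenstern \cite{Mo} and Baum and Clausen \cite{BC} assume bounded coefficients and obtain $\Omega(\log|G|)$ operations per element. For the groups in Theorems \ref{weyl} and \ref{gl} this is of order $n\log n$ and $n^2\log q$. Papadimitriou \cite{Pa} restricts the flow graph of the classical transform, and Austrin, Kaski and Kubjas \cite{AKK} prove lower bounds for tensor network evaluation of other multilinear maps. We know of no earlier lower bound specific to the SOV approach.

Our starting point is a standard observation (see Valiant \cite{Va}): a circuit for an invertible linear map contains disjoint paths joining all of its inputs to all of its outputs. In an SOV algorithm each such path is a morphism from a quiver into the Bratteli diagram, and its two ends follow the Plancherel distribution. A local change of the morphism gives a detour from the path, and each detour costs an operation. This reduces the problem to estimates for typical restriction multiplicities.

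Section \ref{background} fixes notation. In Section \ref{model} we define the cost of an SOV algorithm and state lower bounds valid for every finite group. In Section \ref{applications} we deduce Theorems \ref{weyl}--\ref{sl2}. The proof of the general bounds is postponed to Section \ref{routes}, and Section \ref{further} lists open questions. The estimates particular to the Weyl groups and to $GL_n(q)$ are proved in two appendices.

\section{Background}\label{background}

\subsection{Bratteli diagrams and Gel'fand--Tsetlin bases}
Let $\hat L$ be the set of irreducible representations of a finite group $L$, and let $d_\lambda$ be the dimension of $\lambda\in\hat L$. The \textbf{Plancherel measure} gives $\lambda$ the mass $d_\lambda^2/|L|$. For $K\le L$ and $\sigma\in\hat K$, let $M(\lambda,\sigma)$ be the multiplicity of $\sigma$ in $\lambda{\downarrow}_K$. We call $\lambda$ and $\sigma$ \textbf{neighbors} if it is positive. Frobenius reciprocity gives
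\begin{equation}\label{frob}
\sum_{\lambda\in\hat L}M(\lambda,\sigma)d_\lambda=[L:K]\,d_\sigma .
\end{equation}

The Bratteli diagram $\mathcal B$ of a chain $1=G_0<\dots<G_r=G$ has vertex set $\hat G_l$ at level $l$, with $M(\lambda,\sigma)$ edges from $\sigma\in\hat G_{l-1}$ to $\lambda\in\hat G_l$. (Repeated terms of a chain are always deleted.) A \textbf{path} runs from level $0$ to level $r$ unless we say otherwise. In a Gel'fand--Tsetlin basis, the matrix entries $[x]_{PP'}$ of $x\in\C[G]$ are indexed by the $|G|$ pairs of paths with a common last vertex.

For an interval $I=[a,b]$ of levels put
\[
X_I=\C[G_b]\cap\cent(\C[G_a]).
\]
Two paths \textbf{agree outside} $I$ if they have the same last vertex and the same edges below level $a$ and above level $b$. For $x\in X_I$, the entry $[x]_{PP'}$ vanishes unless $P$ and $P'$ agree outside $I$, and then it depends only on their segments over $I$ \cite[Lemma 5.5]{MRW}.

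\subsection{Typical multiplicities}
\begin{definition}
For $K\le L$, choose $(\lambda,\sigma)\in\hat L\times\hat K$ with probability $M(\lambda,\sigma)d_\lambda d_\sigma/|L|$. Let $\bM(L,K)$ be the random variable $M(\lambda,\sigma)$ and let $\oM(L,K)$ be its mean.
\end{definition}

A \textbf{random path} is the first member of a uniformly chosen pair of paths with a common last vertex. By \eqref{frob}, its vertices at levels $b$ and $a$ have the above distribution for $L=G_b$ and $K=G_a$.

\begin{lemma}\label{mult}
Let $K\le L$.
\begin{itemize}
\item[(i)] If $K\le K'\le L'\le L$, then $\bM(L,K)$ stochastically dominates $\bM(L',K')$.
\item[(ii)] For any finite group $Q$, the variables $\bM(L\times Q,K\times Q)$ and $\bM(L,K)$ have the same distribution.
\item[(iii)] If $L\le L^*$, then $\oM(L^*,K)\le[L^*:L]\,\oM(L,K)$.
\item[(iv)] Let $\Sigma\subseteq\hat K$ have Plancherel measure $\varepsilon$. Suppose that each $\sigma\in\Sigma$ has at most $\Delta^+$ neighbors and each $\lambda\in\hat L$ has at most $\Delta^-$ neighbors in $\Sigma$. Then
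\[
\oM(L,K)\ge\varepsilon^{3/2}\Big(\frac{[L:K]}{\Delta^+\Delta^-}\Big)^{1/2}.
\]
In particular $\oM(L,K)^2\ge [L:K]/(|\hat L||\hat K|)$.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), take a random path for a chain containing the four groups. Part (ii) is immediate.

For (iii) put $i=[L^*:L]$. Each $\lambda^*\in\widehat{L^*}$ has at most $i$ constituents on $L$, counted with multiplicity. Hence $M(\lambda^*,\sigma)^2\le i\sum_\lambda M(\lambda^*,\lambda)M(\lambda,\sigma)^2$. Multiply by $d_{\lambda^*}d_\sigma/|L^*|$, sum, and use \eqref{frob}.

For (iv), sum over neighbors $(\lambda,\sigma)$ with $\sigma\in\Sigma$ and apply Cauchy--Schwarz twice:
\begin{align*}
(\varepsilon|L|)^2=\Big(\sum M(\lambda,\sigma)d_\lambda d_\sigma\Big)^2
&\le|L|\,\oM(L,K)\sum d_\lambda d_\sigma\\
&\le|L|\,\oM(L,K)\,(\Delta^-|L|)^{1/2}(\Delta^+\varepsilon|K|)^{1/2}.\qedhere
\end{align*}
\end{proof}

The last assertion of (iv) is an averaged form of a bound for the largest multiplicity in \cite{PPY}.

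\section{The Cost of Separation of Variables}\label{model}

Let $H=G_{r-1}$ and let $Y$ be a set of representatives for $G/H$. The transform on $G$ is obtained from $|Y|$ transforms on $H$ by computing
\begin{equation}\label{sum}
\sum_{y\in Y}yF_y\qquad(F_y\in\C[H])
\end{equation}
in Gel'fand--Tsetlin coordinates. The SOV approach \cite[Section 3]{MRW} does this from the following data.

\begin{definition}
A \textbf{step} from $H$ to $G$ consists of:
\begin{itemize}
\item[I.] a set $Y$ of representatives for $G/H$;
\item[II.] intervals $I_1,\dots,I_{m-1}$ and elements $x_j(y)\in X_{I_j}$ with $y=x_1(y)\cdots x_{m-1}(y)$ for each $y\in Y$;
\item[III.] an ordering of $\{1,\dots,m\}$.
\end{itemize}
The index $m$ stands for the data: $I_m=[0,r-1]$ and $x_m(y)=F_y$.
\end{definition}

Take formal paths $p_0,\dots,p_m$ and glue $p_{j-1}$ to $p_j$ outside $I_j$. Call the resulting quiver $\mathcal Q$, and call its vertices and edges \textbf{cells}. Let $Q_j$ consist of the segments of $p_{j-1}$ and $p_j$ over $I_j$. A morphism from $\mathcal Q$ to $\mathcal B$ is a sequence $h=(P_0,\dots,P_m)$ of paths in which $P_{j-1}$ and $P_j$ agree outside $I_j$. We call $h$ a \textbf{history for} $y$ if also $P_{j-1}=P_j$ whenever $j<m$ and $x_j(y)=1$. The $(P,P')$ entry of \eqref{sum} is
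\begin{equation}\label{statesum}
\sum_{y\in Y}\sum_h\prod_{j=1}^m[x_j(y)]_{P_{j-1}P_j},
\end{equation}
where $h$ runs over the histories for $y$ with $P_0=P$ and $P_m=P'$.

The algorithm evaluates \eqref{statesum} by the distributive law. Call an index \textbf{early} if it precedes $m$ in the ordering. Let $S_0=\{m\}$, let $S_1$ consist of $m$ and the early indices, and form $S_2,\dots,S_T$ by adding the other indices one at a time in order. For $t<T$, let $\partial_t$ be the set of cells that lie in some $Q_j$ with $j\in S_t$, and also lie on $p_0\cup p_m$ or in some $Q_j$ with $j\notin S_t$. Let $\partial_T=p_0\cup p_m$. Put $w_t(y)=(x_j(y))_{j\notin S_t}$.

\begin{definition}
For $y\in Y$ and a history $h$ for $y$, the \textbf{node} of $(y,h)$ in layer $t$ is $(w_t(y),h|_{\partial_t})$. Its nodes in layers $t-1$ and $t$ are joined by a \textbf{wire}, which is \textbf{trivial} if $x_j(y)=1$ for all $j\in S_t\setminus S_{t-1}$. The \textbf{network} of the step is the simple directed graph formed by all these nodes and wires.
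\end{definition}

The nodes in layer $0$ are the \textbf{sources}, and they hold the $|G|$ entries of the $F_y$. The nodes in layer $T$ are the \textbf{sinks}. Each node outside layer $0$ holds a weighted sum over its incoming wires. For $t\ge2$ the weight is an entry of the new factor. For $t=1$ it is the product of the entries of the early factors, summed over those of their cells that lie outside $\partial_0\cup\partial_1$. A trivial wire has weight $1$.

\begin{definition}\label{cost}
Let $\Mult$ be the number of nontrivial wires. Let $\Add$ be the sum of $\operatorname{indeg}(v)-1$ over all nodes $v$ other than sources. The \textbf{cost} of the step is
\[
\kappa=(\Mult+\Add)/|G|.
\]
We define $\sov(G)$ as the minimum of $\kappa_1+\dots+\kappa_r$, over all chains and all choices of steps, where $\kappa_l$ is the cost of the step from $G_{l-1}$ to $G_l$.
\end{definition}

The $l$th step is used $[G:G_l]$ times, so $C(G)\le\sov(G)|G|$.

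\begin{remark}
The tuples $w_t(y)$ form the sets $W_i$ of \cite{MRW}, and $\partial_t$ is the symmetric difference of the $Q_j$ with $j\in S_t$, keeping any cell that is still needed. For a fixed tuple, a wire is thus one of the morphisms counted in \cite[Theorem 3.8]{MRW}. So $\Mult$ and $\Add$ are each at most the bound of that theorem. They may be smaller, because we count only morphisms that extend to $\mathcal Q$, we do not count multiplications by identity factors, and we combine the early factors for free.
\end{remark}

Say that $y$ \textbf{crosses} an interval $J$ if $J\subseteq I_j$ for some $j<m$ with $x_j(y)\ne1$. Let $\pi_J$ be the proportion of $y\in Y$ that cross $J$. For $J=[a,b]$ with $a<b$ put
\[
\gamma_J=\begin{cases}\oM(G_b,G_a)-1,& b=a+1,\\ \Pr(\bM(G_b,G_a)\ge2),& b>a+1.\end{cases}
\]
Our main general result is the following. It is proved in Section \ref{routes}.

\begin{theorem}\label{general}
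The cost $\kappa$ of any step from $H$ to $G$ is at least $1/2$ and satisfies these inequalities.
\begin{itemize}
\item[(i)] $\kappa\ge\oM(G,H)-1$.
\item[(ii)] $\kappa\ge\sum_{\lambda\in\hat G}n_\lambda d_\lambda^2/|G|$, where $n_\lambda$ is the number of $\lambda'\ne\lambda$ in $\hat G$ that contain every constituent of $\lambda{\downarrow}_H$.
\item[(iii)] $\kappa\ge\frac12\sum_{J\in\mathcal J}\pi_J\gamma_J$ for every family $\mathcal J$ of intervals of positive length in $[0,r-1]$ with disjoint interiors.
\end{itemize}
\end{theorem}

Only $\pi_J$ depends on the factorization, and the next lemma bounds it for all factorizations at once.

\begin{lemma}\label{cross}
Let $J=[a,b]$ with $a<b$, and let $N\le G_{a+1}$ be normalized by $G_{b-1}$. If $y$ does not cross $J$, then $y$ normalizes $N$.
\end{lemma}
\begin{proof}
Each factor of $y$ commutes with $G_{a+1}$ or lies in $\C[G_{b-1}]$. In both cases it commutes with $\sum_{g\in N}g$. Hence so does $y$.
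\end{proof}

\section{The Least Cost for Particular Groups}\label{applications}

\subsection{The Weyl groups $S_n$, $B_n$ and $D_n$}
When $G=S_n$, let $W_\Omega$ be the group of permutations of $\Omega\subseteq\{1,\dots,n\}$. When $G=B_n$ or $D_n$, let it be the group of signed permutations. We also write $W_m$ for $W_\Omega$ when $|\Omega|=m$. The commutator subgroup $W'_\Omega$ is the alternating group, extended in the signed case by the even sign changes. Its index is at most $4$, and $W_n'\le G\le W_n$.

Suppose that $K\le W_n$ contains $W'_\Omega$ for some $\Omega$ with $|\Omega|>n/2$, where $n$ is large. Any two such sets meet, so their union is again such a set. The largest one is the \textbf{core} of $K$, and $K$ stabilizes it. The following lemma is proved in Appendix \ref{appweyl}.

\begin{lemma}\label{cores}
There are constants $k_0$ and $c_0>0$ such that the following holds for large $n$. Let $K\le L\le W_n$ and let $L$ have core $\Omega$.
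\begin{itemize}
\item[(a)] If $K$ stabilizes a subset of $\Omega$ of size $k$, where $k_0\le k\le|\Omega|/2$, then $\oM(L,K)\ge2^{k/4}\ge k^3+1$.
\item[(b)] If $|\Omega|\ge3n/4$, then $K$ has a core of size at least $|\Omega|-n/8$ or $\oM(L,K)\ge2^{n/32}$.
\item[(c)] If $K$ stabilizes each of two disjoint nonempty subsets of $\Omega$ of size less than $k_0$, then $\Pr(\bM(L,K)\ge2)\ge c_0$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{weyl}]
\emph{Lower bound.} Let $n$ be large, and fix a chain and its steps. We may assume that every step costs less than $n^2$. By Theorem \ref{general}(i), the second alternative of Lemma \ref{cores}(b) then fails for consecutive groups of the chain.

Put $\Omega_1=\{1,\dots,n\}$. As long as $|\Omega_i|\ge3n/4$, let $l_i$ be the least level whose group has core $\Omega_i$, and let $\Omega_{i+1}\subsetneq\Omega_i$ be the core of $G_{l_i-1}$. This defines levels $l_1>\dots>l_s$ with $s\le n$. The sets $\Gamma_i=\Omega_i\setminus\Omega_{i+1}$ have sizes $k_i\le n/8$, and $k_1+\dots+k_s>n/4$. Call $j$ \emph{large} if $k_j\ge k_0$ and \emph{small} otherwise. We claim that for an absolute constant $c>0$,
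\begin{equation}\label{stepbound}
\kappa_{l_i}\ge c\sum_{j=i}^sk_j^3\qquad(1\le i\le s).
\end{equation}

Consider the step from $G_{l_i-1}$ to $G_{l_i}$, and let $i<j\le s$. The set $y(\Gamma_i)$ depends only on the coset of $y$, and $G_{l_i}$ is transitive on $\Omega_i$. So $y(\Gamma_i)$ meets $\Omega_j$ for a proportion at least $|\Omega_j|/|\Omega_i|\ge3/4$ of the representatives. These representatives do not normalize $W'_{\Omega_j}$. Lemmas \ref{cross} and \ref{cores} now supply two kinds of intervals with $\pi_J\ge3/4$.
\begin{itemize}
\item If $j$ is large, take $J=[l_j-1,l_j]$ and $N=W'_{\Omega_j}$. Then $\gamma_J\ge k_j^3$.
\item If $j<s$ and both $j$ and $j+1$ are small, take $J=[l_{j+1}-1,l_j]$ and $N=W'_{\Omega_{j+1}}$. The bottom group stabilizes $\Gamma_j$ and $\Gamma_{j+1}$, so $\gamma_J\ge c_0$.
\end{itemize}
Split $i+1,\dots,s$ into consecutive pairs, with at most one index left over. Let $\mathcal J$ contain the interval of the first kind for each large index, and that of the second kind for each pair of small indices. These intervals have disjoint interiors, and
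\[
\sum_{j>i}k_j^3=O\Big(1+\sum_{J\in\mathcal J}\gamma_J\Big)=O(\kappa_{l_i})
\]
by Theorem \ref{general}(iii) and $\kappa_{l_i}\ge1/2$. Also $k_i^3=O(\kappa_{l_i})$, by Theorem \ref{general}(i) if $i$ is large and by $\kappa_{l_i}\ge1/2$ if it is small. This proves \eqref{stepbound}. By H\"older's inequality,
\[
\sum_{i=1}^s\kappa_{l_i}\ge c\sum_{j=1}^sjk_j^3\ge c\,\frac{(\sum_jk_j)^3}{(\sum_{j}j^{-1/2})^2}\ge c\,\frac{(n/4)^3}{4n}=\frac{cn^2}{256}.
\]

\emph{Upper bound.} We adapt Maslen's factorization \cite{Ma}, using the chain $G_i=S_i$, $B_i$ or $D_i$. Cosets of $G_{n-1}$ correspond to images of the last coordinate vector. Let $s_i$ exchange coordinates $i-1$ and $i$, and let $\epsilon_i$ negate both. The representatives are $1$ and $s_js_{j+1}\cdots s_n$ for $2\le j\le n$, together with $\epsilon_n$ and $(\epsilon_js_j)s_{j+1}\cdots s_n$ in the signed cases. Write each as $a_2\cdots a_n$ with $a_i\in X_{[i-2,i]}$ by padding on the left with identities. Use the order $F_y,a_2,\dots,a_n$.

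When $a_i$ is absorbed, at most three tuples $(a_i,\dots,a_n)$ have $a_i\ne1$. The wires of each are morphisms from the quiver $\mathcal H_i^n$ of \cite{MRW}. There are $O(|G_n|)$ of these, by \cite{Ma} for $S_n$ and by \cite[Appendix D]{MRW} for $B_n$ and $D_n$. If $a_i=1$ then $a_2=\dots=a_i=1$, so the head of a trivial wire determines its tail. Hence $\Add\le\Mult=O(n|G_n|)$. Summing over the chain gives $\sov(G)=O(n^2)$.
\end{proof}

\begin{example}
Chains of parabolic subgroups are singled out in \cite[Section 7]{MRW}. Since $|\hat W_n|=e^{O(\sqrt n)}$, Theorem \ref{general}(i) and Lemma \ref{mult}(iv) show that every step from $S_{n/2}\times S_{n/2}$ to $S_n$, or from $S_n$ to $B_n$, costs at least $2^{n/2-O(\sqrt n)}$.
\end{example}

\subsection{The general linear group}
Write $GL_n$ for $GL_n(q)$, and let $P_k$ be the stabilizer of a $k$-dimensional subspace. We use the bound $|\widehat{GL_n}|\le q^n$ \cite[Lemma 5.9]{MR} and the inequality $\prod_{i\ge1}(1-q^{-i})>0.28$.

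A character $\theta$ of $\F_{q^n}^\times$ with $n$ distinct Galois conjugates determines a cuspidal representation $\rho_\theta$ of dimension $\prod_{i<n}(q^i-1)$ \cite{Gr}. Its central character is $\theta|_{\F_q^\times}$. Two such characters give the same representation exactly when they are conjugate, and $\rho_\theta\otimes(\chi\circ\det)=\rho_{\theta\cdot(\chi\circ\operatorname{Norm})}$. The next two lemmas are proved in Appendix \ref{appgl}.

\begin{lemma}\label{parabolic}
Let $n\ge18$.
\begin{itemize}
\item[(a)] If $4\le k\le n/2$, then $\oM(GL_n,P_k)\ge q^{3n/2-10}/50$.
\item[(b)] If $1\le k\le3$, then any two cuspidal representations with the same central character have the same irreducible constituents on $P_k$.
\end{itemize}
\end{lemma}

Embed $GL_i$ in the upper left corner of $GL_n$, and let $Z$ be the center of $GL_n$. Put $a_i=2q^2-2q+2$ for $i<n$ and $a_n=6q$.

\begin{lemma}\label{factor}
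Let $2\le i\le n$.
\begin{itemize}
\item[(a)] There is a set $A_i$ of at most $a_i$ pairs $(t,g)$ of invertible matrices acting only on coordinates $i-1$ and $i$, with at most three values of $t$, such that the sets $t\,GL_{i-1}\,g\,GL_{i-1}$ cover $GL_i$ if $i<n$, and cover $GL_n$ modulo $Z$ if $i=n$.
\item[(b)] $GL_{i-2}$ has at most $2q^{4i-4}$ orbits on $GL_i$ under conjugation.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{gl}]
\emph{Lower bound.} Let $L$ be the smallest group of the chain that contains $SL_n(q)$, and let $K$ be the group below it. We show that the step from $K$ to $L$ has the required cost $\kappa$. Theorem \ref{general}(i) and Lemma \ref{mult}(iii) give
\begin{equation}\label{viaGL}
\kappa\ge\oM(GL_n,K)/q-1.
\end{equation}

Suppose that $K$ is irreducible. We use two results that depend on the classification of finite simple groups. An irreducible subgroup of $GL_n$ not containing $SL_n(q)$ has order at most $q^{n^2/2+O(n)}$, by the theorems of Aschbacher \cite{As} and Liebeck \cite{Li}. A completely reducible subgroup has at most $q^{10n}$ conjugacy classes, by Liebeck and Pyber \cite{LP}. Lemma \ref{mult}(iv) and \eqref{viaGL} now give $\kappa\ge q^{n^2/4-O(n)}$, which suffices.

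Otherwise, after an automorphism of $GL_n$, we have $K\le P_k$ with $1\le k\le n/2$. If $k\ge4$, then \eqref{viaGL} and Lemmas \ref{mult}(i) and \ref{parabolic}(a) suffice. So let $k\le3$.

Call $\theta$ \emph{good} if $\theta^{q-1}$ has $n$ distinct conjugates. At most $\sum_{d\le n/2}q^{d+1}\le q^{n-1}/2$ characters are not good. So among the $(q^n-1)/(q-1)$ characters with a given restriction to $\F_q^\times$, at least half are good. For good $\theta$ the twists $\rho_\theta\otimes(\chi\circ\det)$ are distinct, so $\lambda_\theta=\rho_\theta{\downarrow}_L$ is irreducible.

If $\lambda_\theta=\lambda_{\theta'}$, then $\theta'$ is conjugate to $\theta\cdot(\chi\circ\operatorname{Norm})$ for some $\chi$ trivial on $\det L$. There are therefore at least $(q^n-1)/(2n[GL_n:L])$ distinct $\lambda_\theta$. Each has Plancherel measure
\[
\frac{[GL_n:L]}{q^n-1}\prod_{i<n}(1-q^{-i})\ge\frac{[GL_n:L]}{4(q^n-1)},
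\]
so together they have measure at least $1/(8n)$. If $\theta$ and $\theta'$ also agree on $\F_q^\times$, then $\chi^n=1$. So each central character gives at least $q^{n-1}/(2n^2)$ distinct $\lambda_\theta$. By Lemma \ref{parabolic}(b) they have the same constituents on $K$. Theorem \ref{general}(ii) gives
\[
\kappa\ge\frac1{8n}\Big(\frac{q^{n-1}}{2n^2}-1\Big)\ge\frac{q^{n-1}}{32n^3}.
\]

\emph{Upper bound.} Use the chain $1\le G_0\le\dots\le G_n$ with $G_i=Z\cdot GL_i$, and number the levels by $i$. Thus $G_i\cong Z\times GL_i$ for $i<n$. The two abelian steps at the bottom cost $O(q)$, using one factor per representative.

Let $2\le r\le n$ and $H=G_{r-1}$. The matrices in $A_i$ commute with $G_{i-2}$. By Lemma \ref{factor}(a) and induction, every coset of $H$ in $G_r$ has a representative
\[
y=t_r\cdots t_2\,g_1g_2\cdots g_r,\qquad g_1\in GL_1,\quad(t_i,g_i)\in A_i.
\]
Give $g_1$ the interval $[0,1]$, and give $t_i$ and $g_i$ the interval $[i-2,i]$. Use the order $F_y,g_1,g_2,t_2,\dots,g_r,t_r$. Since $\Add$ is at most the number of wires into layers $2,\dots,T$, it suffices to count those wires.

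Just before $g_i$ is absorbed, where $i\ge2$, a node records the following: a path from the root to some $\alpha_{i-1}\in\hat G_{i-1}$, an edge into $\alpha_{i-1}$ from some $\beta_{i-2}\in\hat G_{i-2}$, a path from $\beta_{i-2}$ through some $\beta_{i-1}$ to some $\sigma\in\hat H$, and a path from the root to $\sigma$. The factor $g_i$ adds edges from $\alpha_{i-1}$ and $\beta_{i-1}$ to some $\alpha_i$, and $\beta_{i-2}$ is summed out. The factor $t_i$ then adds a second segment over $[i-2,i]$ to the path through $\alpha_{i-1}$ and $\alpha_i$. Summing over $\sigma$ by \eqref{frob}, the numbers of wires per tuple for $g_i$ and for $t_i$ are at most
\begin{align*}
E_i&=[H:G_{i-1}]\sum d_{\alpha_{i-1}}d_{\beta_{i-1}}M(\alpha_i,\alpha_{i-1})M(\alpha_{i-1},\beta_{i-2})M(\alpha_i,\beta_{i-1})M(\beta_{i-1},\beta_{i-2}),\\
E_i'&=[H:G_{i-1}]\sum d_{\alpha_i}d_{\alpha_{i-2}}M(\alpha_i,\alpha_{i-2})^2 .
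\end{align*}

Let $b_i$ be the largest degree of an irreducible representation of $GL_i$, and put $z_i=\sum M(\alpha_i,\alpha_{i-2})^2$. Then $E_i\le[H:G_{i-1}]b_{i-1}^2z_i$ and $E_i'\le[H:G_{i-1}]b_ib_{i-2}z_i$. Larsen, Malle and Tiep \cite{LMT} show that $b_i\le Dq^{i(i-1)/2}$ for $i\le n$, where $D=O(\log^3n)$ uniformly in $q$. The number $z_i$ is the dimension of $X_{[i-2,i]}$, that is, the number of orbits of $G_{i-2}$ on $G_i$ under conjugation. Lemma \ref{factor}(b) and $|G_{i-1}|\ge(q-1)q^{(i-1)^2}/4$ give $E_i\le e_i$ and $E_i'\le qe_i$, where
\[
e_i=8D^2q^{3i-3}|H|\quad(i<n),\qquad e_n=8D^2q^{3n-3}|H|/(q-1).
\]

Put $u_i=a_i\cdots a_re_i$. There are at most $a_i\cdots a_r$ tuples when $g_i$ is absorbed, and at most $3a_{i+1}\cdots a_r$ when $t_i$ is absorbed. Since $a_i\ge3q$, these two factors use at most $2u_i$ wires. The factor $g_1$ uses at most $(q-1)^2a_2\cdots a_r|H|\le u_2$. For $i+1<n$ we have $u_i/u_{i+1}=a_i/q^3\le3/4$, and for $i+1=n$ the ratio is at most $2$. So the total is $O(u_r)$.

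If $r<n$, then $[G_r:H]\ge q^{2r-1}/2$ and the cost is $O(D^2q^r)$. If $r=n$, then $[G_n:H]\ge q^{2n-2}$ and the cost is $O(D^2q^{n-1})$. Summing over $r$ completes the proof.
\end{proof}

\begin{remark}
The use of $2\times2$ blocks follows \cite[Appendix E]{MRW}. The factorization there begins with an arbitrary permutation matrix, and multiplication by it is not charged. Definition \ref{cost} charges every factor other than the identity. The factors $t_i$ take the place of that permutation, and putting $Z$ in the chain saves the factor $q$.
\end{remark}

\subsection{The group $SL_2(p)$}
\begin{proof}[Proof of Theorem \ref{sl2}]
Since $\kappa\ge1/2$ we may take $p$ large. Let $H$ be the last proper subgroup of the chain. By Dickson's classification \cite[II.8.27]{Hu}, $H$ lies in a Borel subgroup, in the normalizer of a torus, or in a group of exponent dividing $120$. In each case we can choose a torus $T$, split or nonsplit, such that every element of $H$ conjugate into $T$ has order dividing $120$.

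The characters $\theta$ of $T$ with $\theta^2\ne1$ give at least $(p-3)/2$ irreducible characters of $SL_2(p)$, of degree at least $p-1$. The value of such a character at $g$ depends on $\theta$ only through the elements of $T$ conjugate to the semisimple part of $g$. So these characters have at most $120$ different restrictions to $H$, and at least $(p-3)/240$ of them have the same restriction. Now apply Theorem \ref{general}(ii).
\end{proof}

\section{Disjoint Routes Through the Network}\label{routes}

In this section we fix a step from $H$ to $G$ and prove Theorem \ref{general}.

\begin{lemma}\label{disjoint}
Every directed path from a source to a sink consists of the nodes of some pair $(y,h)$. There are $|G|$ such directed paths with no node in common, and they use every source and every sink.
\end{lemma}
\begin{proof}
The source of a directed path determines $y$. Let its $t$th wire come from $(y_t,h_t)$. By induction $w_{t-1}(y_t)=w_{t-1}(y)$. Define $h$ by the source on $Q_m$, by $h_t$ on $Q_j$ for $j\in S_t\setminus S_{t-1}$, and by the sink on $p_0\cup p_m$. A cell that is given a value at two different stages belongs to $\partial_t$ for every layer between them, so the two values agree. The conditions defining a history concern one $Q_j$ at a time. Hence $h$ is a history for $y$ with the given nodes.

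It follows that the network computes \eqref{statesum}. This linear map is invertible, since $\C[G]=\bigoplus_yy\,\C[H]$. It is the product of the weight matrices between consecutive layers. By the Cauchy--Binet formula we can choose $|G|$ nodes in each layer so that all the consecutive minors are nonzero. A nonzero term of each minor is a perfect matching by wires, and these matchings join up to give the disjoint paths.
\end{proof}

Fix these directed paths, choose a pair $(y,h)$ for each, and call them \textbf{routes}. There are as many sinks as sources, so $\Add$ is also the sum of $\operatorname{outdeg}(v)-1$ over all nodes other than sinks.

A set of \textbf{detours} from a route $(y,h)$ is a set of histories for $y$ with the following property: whenever one of them differs from $h$ at a cell, it differs at that cell from all the others.

\begin{lemma}\label{detour}
Suppose that a set of detours is given for each route. Suppose that either every detour has the same sink as its route and a different source, or every detour has the same source and a different sink. Then $\Add$ is at least the total number of detours.
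\end{lemma}
\begin{proof}
In the first case, take the last layer in which the node of a detour differs from that of its route. The next wire of the detour enters the route and is not a wire of the route. Its tail differs from $h$ at some cell, so no other detour of this route gives the same wire. Hence the sum of $\operatorname{indeg}(v)-1$ along the route is at least the number of its detours. Now sum over the routes, which are disjoint. The second case is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Every route with $y\notin H$ contains a nontrivial wire, so $\kappa\ge1/2$. In what follows $(y,h)$ is a route and $h=(P_0,\dots,P_m)$.

(i) Let $j<m$ be least with $x_j(y)\ne1$ and $[r-1,r]\subseteq I_j$. If there is no such index, put $j=m+1$. The paths $P_0,\dots,P_{j-1}$ have the same last edge, say from $\sigma$ to $\lambda$. Replace it in all of them by a parallel edge. This gives $M(\lambda,\sigma)-1$ detours, each with the same source and a different sink. Exactly $M(\lambda,\sigma)d_\lambda d_\sigma$ sinks have $P_0$ passing through $\sigma$ and $\lambda$. Lemma \ref{detour} gives $\Add\ge|G|(\oM(G,H)-1)$.

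(ii) Let the paths of $h$ end at $\lambda$, and let $\lambda'$ be counted by $n_\lambda$. For each constituent $\sigma$ of $\lambda{\downarrow}_H$, fix an edge from $\sigma$ to $\lambda'$. Replace the last edge of every $P_i$ by the fixed edge with the same initial vertex. As $\lambda'$ varies we get $n_\lambda$ detours, each with the same source and a different sink. There are $d_\lambda^2$ routes ending at $\lambda$, and Lemma \ref{detour} applies.

(iii) Put $P=P_{m-1}$. For $J\in\mathcal J$, let $M_J$ be the number of segments over $J$ with the same endpoints as that of $P$. Put $\nu_J=M_J-1$ if $J$ has length one, and $\nu_J=\min(M_J-1,1)$ otherwise. The routes use each source once. So for a uniformly chosen route, $y$ is uniform in $Y$ and the part of $P$ over $[0,r-1]$ is an independent random path for $H$. It therefore suffices to prove
\begin{equation}\label{charge}
\sum_{\text{routes}}\ \sum_{J\text{ crossed by }y}\nu_J\le\Add+2\Mult .
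\end{equation}

Let $y$ cross $J$. Let $j=j(J)$ be the largest index less than $m$ such that $x_j(y)\ne1$, and either $J\subseteq I_j$ or $P_{j-1}$ and $P_j$ differ over $J$. Then $P_j,\dots,P_{m-1}$ all agree with $P$ over $J$.

\emph{Case 1: $J\subseteq I_j$.} In $P_j,\dots,P_{m-1}$, replace the segment over $J$ by another with the same endpoints. The result is a history for $y$ with the same sink and a different source. Take $\nu_J$ of these for each such $J$. Different intervals change disjoint sets of cells, and for an interval of length one the replacements are different edges. So we have a set of detours. By Lemma \ref{detour}, the terms in Case 1 contribute at most $\Add$ to \eqref{charge}.

\emph{Case 2: $J\not\subseteq I_j$.} Now $P_{j-1}$ and $P_j$ differ over $J$, so an endpoint of $I_j$ lies in the interior of $J$. Hence $\nu_J\le1$, and on a given route each index $j$ arises from at most two intervals. It remains to assign to these indices distinct nontrivial wires with tails on the route.

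If $j$ is not early, take the wire of the route at which $j$ is absorbed. If $j$ is early, take the first wire of the truncated history
\[
h^{(j)}=(P_{j-1},\dots,P_{j-1},P_j,\dots,P_m).
\]
This wire is nontrivial and leaves the source of the route.

We check that two such early indices $j=j(J)<j'$ give different wires. Choose an edge position over $J$ at which $P_{j-1}$ differs from $P$. Let $i\le j$ be the least early index for which $I_i$ contains this position. The edge of $p_{i-1}$ in this position lies in $Q_i$. By the choice of $i$, it also lies on $p_0$ or in some $Q_{i'}$ with $i'\notin S_1$. So it belongs to $\partial_1$. The history $h^{(j)}$ sends it to the edge of $P_{j-1}$, while $h^{(j')}$ sends it to the edge of $P$. The two wires therefore have different heads.

Since the routes are disjoint, the terms in Case 2 contribute at most $2\Mult$. This proves \eqref{charge}.
\end{proof}

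\section{Further Directions}\label{further}

One could enlarge the approach by combining several factors in advance at every stage, and not only at the first. The proofs of Theorem \ref{general}(i) and (ii) are unchanged, so the lower bounds in Theorems \ref{gl} and \ref{sl2} still hold. The proof of (iii) does use the restriction, and we do not know whether Theorem \ref{weyl} holds for the larger class.

We have not determined the power of $n$ in Theorem \ref{gl}, and its lower bound is proved only for large $n$. We have also not treated the other classical groups or the homogeneous spaces of \cite{MRW}.

\appendix

\section{Multiplicities for Subgroups of the Weyl Groups}\label{appweyl}

We prove Lemma \ref{cores}. Put $m=|\Omega|$. Let $Q$ be the projection of $L$ to the complement of $\Omega$. Then $L$ has index at most $4$ in $L^*=W_\Omega\times Q$. If the projection of $K$ to $W_\Omega$ lies in $K_1$, then Lemma \ref{mult}(i)--(iii) gives
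\begin{equation}\label{project}
\oM(L,K)\ge\tfrac14\oM(W_m,K_1).
\end{equation}
The irreducible representations of $W_m$ are indexed by Young diagrams, or by pairs of them, with $m$ boxes in all. Restriction to $W_{m-1}$ removes a box. There are $e^{O(\sqrt m)}$ of them, and each has $O(\sqrt m)$ addable or removable boxes.

\begin{proof}[Proof of Lemma \ref{cores}(a)]
By \eqref{project} it suffices to show that $\oM=\oM(W_m,W_{m-k}\times W_k)$ is at least $2^{k/3}$ for large $k\le m/2$. The index of this subgroup is at least $(m/k)^k$.

If $k>\sqrt m$, then Lemma \ref{mult}(iv) gives $\oM\ge(m/k)^{k/2}e^{-O(\sqrt m)}$. This suffices, as one sees by treating $k\le m^{3/4}$ and $k>m^{3/4}$ separately.

Let $k\le\sqrt m$. We count the ways to add $k$ boxes to a diagram. Up to translation, a connected skew shape with $s$ boxes is determined by its row lengths and the overlaps of consecutive rows, so there are at most $4^s$ of them. The first box in the top row of each added component is an addable box of the diagram. If there are $c=O(\sqrt m)$ addable boxes, the number of ways is thus at most $4^k\binom{c+k-1}{k}\le R=(C\sqrt m/k)^k$, for an absolute constant $C$. The same bound holds for removing $k$ boxes. Since $|\hat W_k|\le4^k$, Lemma \ref{mult}(iv) applies with $\Delta^+=R$ and $\Delta^-=4^kR$. It gives $\oM\ge(\sqrt k/(2C))^k$, which suffices for large $k$.
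\end{proof}

\begin{proof}[Proof of Lemma \ref{cores}(b)]
If every orbit of $K$ on $\Omega$ has size less than $m-n/8$, then some union of orbits has size between $n/8$ and $m/2$, and part (a) applies. So let $\Lambda$ be an orbit of size $u\ge m-n/8\ge5n/8$, and let $K_2$ be the projection of $K$ to $W_\Lambda$. In the signed case let $E$ be the group of even sign changes on $\Lambda$, and in the unsigned case let $E=1$.

Suppose first that $K_2\ge W'_\Lambda$. The subgroup $N=K\cap W_\Lambda$ is normal in $K_2$. The quotient $K_2/N$ is a section of $W_{n-u}$, so it has no composition factor $A_u$. Thus the image of $N$ in $S_u$ contains $A_u$. Then $[N,W'_\Lambda]\le N$ maps onto $A_u$ and contains $[N,E]=E$. So $K\ge W'_\Lambda$, and $K$ has a core of size at least $u$.

Suppose now that $K_2\not\ge W'_\Lambda$. By \eqref{project} and Lemma \ref{mult}(i),(ii), we have $\oM(L,K)\ge\frac14\oM(W_u,K_2)$. It suffices to show that $\oM(W_u,K_2)\ge2^{u/8-O(\sqrt u)}$. In each case below this follows from Lemma \ref{mult}(iv), applied to $K_2$ or to a group containing it. We use the theorem of Kov\'acs and Robinson \cite{KR} that a permutation group of degree $d$ has at most $5^{d-1}$ conjugacy classes. So a subgroup of $W_u$ has at most $25^u$.
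\begin{itemize}
\item \emph{The image of $K_2$ in $S_u$ contains $A_u$.} Then we are in the signed case, and $K_2$ does not contain $E$, since $W_u/E\cong C_2\times S_u$. An $A_u$-invariant group of sign changes not containing $E$ has order at most $2$. So $K_2$ has index at least $2^{u-1}$ and has $e^{O(\sqrt u)}$ classes.
\item \emph{The image is primitive and does not contain $A_u$.} Its index is at least $\lfloor(u+1)/2\rfloor!$ by Bochert's theorem \cite[Theorem 3.3B]{DM}.
\item \emph{The image has $b\ge2$ blocks of size $a\ge2$.} Then $K_2\le W_a\wr S_b$, a group of index $u!/(a!^b\,b!)\ge b!^{a-1}\ge b!^{a/2}$. If $b>10^4$ the index is at least $60^u$. If $b\le10^4$ it is at least $2^{u/4}$, and there are at most $b!\,|\hat W_a|^b=e^{O(\sqrt u)}$ classes.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma \ref{cores}(c)]
Let $\Gamma$ and $\Gamma'$ be the two subsets, let $\Lambda$ be the rest of $\Omega$, and put $K_1=W_\Gamma\times W_{\Gamma'}\times W_\Lambda$. Let $t_{ij}\in\C[W_m]$ be the sum of the one or two reflections that exchange the coordinates $i$ and $j$, up to sign. The elements
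\[
z=\sum_{i\in\Gamma,\,j\in\Gamma'}t_{ij},\qquad z'=\sum_{p\in\Lambda,\,i\in\Gamma}t_{pi}
\]
commute with $K_1$. So in each irreducible representation, $v=zz'-z'z$ vanishes on every $K_1$-isotypic component of multiplicity one. Hence $\Pr(\bM(W_m,K_1)\ge2)$ is at least the rank of $v$ in the regular representation, divided by $|W_m|$. By Cauchy--Schwarz this ratio is at least $\tau(v^*v)^2/\tau((v^*v)^2)$, where $\tau$ is the coefficient of the identity.

We have $v=\sum_{p\in\Lambda}v_p$, where $v_p=\sum_{i\in\Gamma,j\in\Gamma'}(t_{ij}t_{pi}-t_{pi}t_{ij})$. Each $v_p$ is a nonzero signed sum of $O(k_0^2)$ group elements, all of which move $p$ and no other point of $\Lambda$. So $\tau(v^*v)\ge|\Lambda|$. A product of four such elements can be the identity only if no $p$ occurs exactly once. So $\tau((v^*v)^2)=O(|\Lambda|^2)$. With Lemma \ref{mult}(i),(ii), this gives $\Pr(\bM(L^*,K)\ge2)\ge2c_0$ for a constant $c_0>0$.

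To pass from $L^*$ to $L$, take a random path for $1\le K\le L\le L^*$. The two multiplicities are equal when its last vertex remains irreducible on $L$. This happens whenever the $W_m$-component $\lambda$ of that vertex remains irreducible on $W_m'$, that is, whenever $\lambda\otimes\epsilon\ne\lambda$ for each of the at most three nontrivial linear characters $\epsilon$ of $W_m$.

Each $\epsilon$ acts on diagrams through an involution of the box positions: transposition, exchange of the two diagrams, or both. A diagram $\mu$ with $m-1$ boxes lies in at most two $\epsilon$-invariant diagrams $\lambda$, since either $\lambda=\mu\cup\epsilon\mu$ or the added box is on a diagonal. Also $d_\lambda^2\le O(\sqrt m)\sum_{\mu\subset\lambda}d_\mu^2$. So the invariant diagrams have Plancherel measure $O(\sqrt m)\,|W_{m-1}|/|W_m|=O(m^{-1/2})$, which is less than $c_0/3$ for large $n$.
\end{proof}

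\section{Lemmas for the General Linear Group}\label{appgl}

\subsection{Restriction to maximal parabolic subgroups}

\begin{proof}[Proof of Lemma \ref{parabolic}(a)]
Consider a parabolic subgroup with two blocks, of sizes $a\ge b\ge1$ in either order. The characters of its abelian unipotent radical correspond to $a\times b$ matrices. Those of rank $b$ form one orbit, and their proportion is $\prod_{i=a-b+1}^a(1-q^{-i})$. The stabilizer of one of them in the Levi factor is isomorphic to a parabolic subgroup with blocks $a-b$ and $b$. By Clifford theory, the irreducible representations over this orbit correspond to those of the stabilizer, and the correspondence multiplies Plancherel measure by the above proportion.

Start from $(k,n-k)$ and repeat. This is Euclid's algorithm, and it ends at $GL_g$ with $g=\gcd(k,n)$. Each factor $1-q^{-i}$ occurs at most twice, once for each member of the pair. We obtain a set $\Sigma\subseteq\hat P_k$ with at most $q^k$ elements and measure at least $0.28^2$. Lemma \ref{mult}(iv) gives
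\[
\oM(GL_n,P_k)\ge0.28^3\,q^{(k(n-k)-n-k)/2}\ge q^{3n/2-10}/50.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{parabolic}(b)]
Fix the central character. By Green's formula (\cite{Gr}; see \cite[Theorem 2.1]{GH}), the character of $\rho_\theta$ vanishes at $g$ unless the characteristic polynomial of $g$ is a power of an irreducible polynomial. If that polynomial is linear, the value depends only on the central character. Its degree divides the dimension of every $g$-invariant subspace. Hence:
\begin{itemize}
\item[($*$)] if a subgroup stabilizes subspaces whose dimensions have greatest common divisor $1$, then the restriction of $\rho_\theta$ to it does not depend on $\theta$.
\end{itemize}
This proves the lemma unless $k\in\{2,3\}$ and $n=kt$, where $t\ge6$.

In that case divide matrices into $k\times k$ blocks, and let $V_i$ be spanned by the first $ik$ coordinate vectors. Let $R_i$ be the group of matrices that stabilize $V_1,\dots,V_i$ and whose first $i$ diagonal blocks are equal. Let $U_i$ be the unipotent radical of the stabilizer of $V_1,\dots,V_i$, with $U_0=1$. Fix a nontrivial character $\psi$ of $\F_q$. For $i<t$, define a character of $U_i$ by $\psi_i(u)=\psi(\sum_{j\le i}\operatorname{tr}u_{j,j+1})$. The $\psi_{i-1}$-eigenspace $J_i$ of $U_{i-1}$ in $\rho_\theta$ is an $R_i$-module, and $J_1=\rho_\theta{\downarrow}_{P_k}$. We show by downward induction that the set of constituents of $J_i$ does not depend on $\theta$.

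We have $R_t=U_{t-1}\rtimes GL_k$. Gorodetsky and Hazan \cite[Theorems 2 and 3]{GH} compute the character of $GL_k$ on $J_t$. Its degree is
\[
\dim J_t=q^{(t-2)k(k-1)/2}\,|GL_k|/(q^k-1),
\]
and for prime $k$ its absolute value at every nonscalar matrix is at most $k$. So each $\tau\in\widehat{GL_k}$ with the given central character has multiplicity at least $d_\tau\big((q-1)\dim J_t/|GL_k|-k\big)$, which is positive for $t\ge6$. No other $\tau$ occurs. This proves the assertion for $i=t$.

For $i<t$, decompose $J_i$ under the abelian group formed by the $i$th block row of $U_i$. The eigenspaces are indexed by maps $A\in\Hom(V_i/V_{i-1},V_t/V_i)$. The group $R_i$ permutes them, with one orbit for each rank. Each orbit contributes the module induced from one eigenspace.
\begin{itemize}
\item The eigenspace of $A=0$ is fixed by the unipotent radical of the stabilizer of $V_i$. It is zero because $\rho_\theta$ is cuspidal.
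\item If $0<\operatorname{rank}A<k$, the stabilizer of $A$ contains $U_i$. It preserves $V_1$ and the preimage of $\ker A$ in $V_i$, whose dimensions are coprime. By ($*$) the contribution does not depend on $\theta$.
\item If $A$ identifies the $i$th block of coordinates with the next, its stabilizer is $R_{i+1}$ and its eigenspace is $J_{i+1}$.
\end{itemize}
So $J_i$ is the sum of $\operatorname{Ind}_{R_{i+1}}^{R_i}J_{i+1}$ and a module independent of $\theta$. This completes the induction.
\end{proof}

\subsection{Coset representatives and orbit counts}

\begin{proof}[Proof of Lemma \ref{factor}]
(a) Let $\mathbf e_1,\dots,\mathbf e_i$ be the standard basis. The group $GL_i$ is transitive on pairs $(v,\phi)$ of a vector and a covector with $\phi(v)=1$, and the stabilizer of $(\mathbf e_i,\mathbf e_i^*)$ is $GL_{i-1}$. If $v_i\phi_i\ne1$, then $GL_{i-1}$ carries $(v,\phi)$ to
\[
\big(\mathbf e_{i-1}+v_i\mathbf e_i,\ (1-v_i\phi_i)\mathbf e_{i-1}^*+\phi_i\mathbf e_i^*\big).
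\]
This pair is $g(\mathbf e_i,\mathbf e_i^*)$ for a matrix $g$ that acts on the last two coordinates and depends only on $(v_i,\phi_i)$. We bring every pair to this situation by applying $t^{-1}$, as follows.
\begin{itemize}
\item If $v_i\phi_i\ne1$, take $t=1$. The last coordinates take $q^2-q+1$ values.
\item If $v_i\phi_i=1$ and $\phi_{i-1}\ne0$, let $t$ fix $\mathbf e_{i-1}$ and send $\mathbf e_i$ to $\mathbf e_i+\mathbf e_{i-1}$. The last coordinates become $(v_i,\phi_i+\phi_{i-1})$, which takes at most $(q-1)^2$ values.
\item If $v_i\phi_i=1$ and $\phi_{i-1}=0$, let $t$ exchange $\mathbf e_{i-1}$ and $\mathbf e_i$. The last coordinates become $(v_{i-1},0)$, which takes at most $q$ values.
\end{itemize}
This gives at most $2q^2-2q+2$ pairs $(t,g)$. For $i=n$ we may also apply a scalar $c$, which replaces $(v,\phi)$ by $(cv,c^{-1}\phi)$. This action has $q+2\le2q$ orbits on the last coordinates, so $6q$ pairs suffice.

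(b) By Burnside's lemma, the number of orbits is the sum of the indices $[C_{GL_i}(x):C_{GL_{i-2}}(x)]$ over the conjugacy classes of elements $x\in GL_{i-2}$. Let the fixed space of $x$ on $\F_q^{i-2}$ have dimension $f$. The index is the size of the orbit of $(\mathbf e_{i-1},\mathbf e_i,\mathbf e_{i-1}^*,\mathbf e_i^*)$ under $C_{GL_i}(x)$. Each point of this orbit consists of two $x$-fixed vectors and two $x$-fixed covectors dual to them. So the index is at most $q^{2(f+2)}q^{2f}$.

Passing to the quotient by the fixed space shortens each Jordan block with eigenvalue $1$ by one. So for a given $f$, the class of $x$ is determined by a class of $GL_{i-2-f}$, and there are at most $q^{i-2-f}$ choices. The number of orbits is at most $\sum_{f\le i-2}q^{i+2+3f}\le2q^{4i-4}$.
\end{proof}

\end{document}
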